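\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\varepsilon}
\newcommand{\Dir}{\mathcal{E}}
\newcommand{\jb}[1]{\langle #1\rangle}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\pr}{pr}

\title{\Large\bfseries Limits of kinetic energy choice in Hamiltonian Monte Carlo\\ for heavy-tailed targets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Livingstone, Faulkner and Roberts proved that no position-independent kinetic energy makes Hamiltonian Monte Carlo geometrically ergodic on a heavy-tailed target. We determine what can be gained short of this. Take a regular target on $\R^d$ with tail index $r$, a fixed step-size, a number of leapfrog steps with finite variance, and a bounded, compactly supported initial density. If the kinetic energy has a bounded continuous gradient, as it does for heavy-tailed momenta in their sense, then the total variation error after $n$ iterations is at least of order $n^{-r/2}$. No unimodal momentum density that is continuous, and continuously differentiable where positive, achieves order $n^{-r}$. The exponent $r$ is optimal: for short enough trajectories, the compactly supported momentum density proportional to $(1-\|p\|^2)^a$, $0<a<1$, gives an error of exact order $n^{-r/(1+a)}$. Unimodality is essential. For a $t$ target with $r>d$ and one leapfrog step, every subgeometric rate is achieved by some smooth kinetic energy, so the original theorem cannot be strengthened to exclude any such rate.
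\end{abstract}

\section{Introduction}

Hamiltonian Monte Carlo samples from a density $\pi(x)\propto e^{-U(x)}$ by drawing a momentum from a density $\nu(p)\propto e^{-K(p)}$, integrating Hamilton's equations numerically, and applying a Metropolis correction \citep{neal2011}. When $\pi$ has heavy tails the force $\nabla U$ vanishes at infinity, and the standard method is not geometrically ergodic \citep{lbbg2019,gruffaz2026}.

\citet{lfr2019} asked whether a different kinetic energy $K$ helps. Their Proposition 1(i) shows that no $K$ restores geometric ergodicity, but it gives no rate. In their discussion of heavy-tailed models they suggest that a heavier-tailed $\nu$ should improve the rate, while cautioning that the sampler is driven by $\nabla K(p)$, which they call the implicit noise. This leaves open which rates some kinetic energy can deliver.

More is known for other samplers. Suppose that $\pi(\|x\|>R)$ is of order $R^{-r}$. The random walk Metropolis algorithm with Gaussian increments has polynomial exponent $r/2$, and heavy-tailed increments raise it \citep{jarner2003,jarner2007}. In one dimension the zig-zag process and the guided walk have exponent $r$ \citep{vasdekis2022,liu2026}. \citet{bresar2025} give drift conditions for lower bounds, obtain sharp exponents for the unadjusted Langevin algorithm, and name Hamiltonian Monte Carlo as a prospective application. We know of no earlier work that determines how its polynomial rate depends on $K$.

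We obtain three main results under the assumptions of section \ref{sec:setup}. First, heavy-tailed momenta never improve on the exponent $r/2$. Second, the supremum of the exponents available from unimodal momenta is exactly $r$, and the rate $n^{-r}$ is never attained. For short enough trajectories, every exponent strictly between $r/2$ and $r$ is attained by a log-concave momentum distribution with compact support. The useful change is therefore towards lighter tails. Third, for $t$ targets with more degrees of freedom than dimensions, multi-modal momenta give every subgeometric rate, provided that single leapfrog steps are used with positive probability.

\subsection{Setup, notation and assumptions}\label{sec:setup}

Write $\jb{x}=1+\|x\|$. Throughout, $U\in C^2(\R^d)$ and there are $r>0$ and $G<\infty$ such that
\begin{equation}\label{eq:target}
G^{-1}\jb{x}^{-d-r}\le\pi(x)\le G\jb{x}^{-d-r},\qquad \|\nabla U(x)\|\le G\jb{x}^{-1},\qquad \|\nabla^2U(x)\|\le G\jb{x}^{-2}.
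\end{equation}
The multivariate $t$ distribution with $r$ degrees of freedom is an example.

A kinetic energy is an even function $K:\R^d\to[0,\infty]$ such that $e^{-K}$ is continuous with a finite positive integral, and $K$ is continuously differentiable on the open set $\Omega=\{K<\infty\}$. We put $\nabla K=0$ outside $\Omega$. The case $\Omega=\R^d$ is the class studied by \citet{lfr2019}. They call $\nu$ heavy-tailed if $\nabla K(p)\to0$ as $\|p\|\to\infty$, and we do the same.

Fix $\e>0$ and a distribution $\Psi$ on the positive integers with finite second moment. From $x_0$, draw $p_0\sim\nu$ and $L\sim\Psi$ independently, and compute
\begin{equation}\label{eq:leapfrog}
q_0=p_0-\frac\e2\nabla U(x_0),\qquad x_{j+1}=x_j+\e\nabla K(q_j),\qquad q_{j+1}=q_j-\e\nabla U(x_{j+1}),
\end{equation}
ending with $p_L=q_{L-1}-\e\nabla U(x_L)/2$. The chain moves to $x_L$ with probability $1\wedge[\pi(x_L)\nu(p_L)/\{\pi(x_0)\nu(p_0)\}]$. Each update in \eqref{eq:leapfrog} is a measurable shear and so preserves Lebesgue measure. As usual, the resulting kernel $P$ is $\pi$-reversible, and so is the kernel for each fixed $L$. We write $(X^n)$ for the chain, $(\cdot,\cdot)$ for the inner product of $L^2(\pi)$, and
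\[
\Dir(f)=(f,(I-P)f)=\tfrac12E_\pi\{f(X^1)-f(X^0)\}^2 .
\]

\begin{definition}
The momentum distribution is \emph{unimodal} if every sublevel set of $K$ is convex, or if $K$ is a sum over coordinates of one-dimensional kinetic energies with this property.
\end{definition}

\begin{definition}
An initial distribution $\mu$ is \emph{localized} if it has a density with respect to $\pi$ that is bounded and tends to zero at infinity.
\end{definition}

We fix a localized $\mu$ and put $\Delta_n=\|\mu P^n-\pi\|_{TV}=\sup_A|\mu P^n(A)-\pi(A)|$. A bound $\|P^n(x,\cdot)-\pi\|_{TV}\le V(x)\omega_n$ with $V$ finite implies $\Delta_n=O(\omega_n)$ when $\mu$ is $\pi$ conditioned on a bounded set on which $V$ is bounded. Our lower bounds therefore constrain all bounds of that form too.

Positive constants $c$ and $C$ may change between lines. Unless stated otherwise they may depend on the target, the algorithm and $\mu$. Bounds on convergence are asserted for all sufficiently large $n$.

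\section{General observations}

At distance $R$ from the origin, a leapfrog step changes the momentum by $O(1/R)$. A long move can then arise in two ways: the implicit noise may be large, or the small change may carry the momentum to a point where $K$ is much larger. We measure these by
\[
h_\kappa(R)=E_\nu\left\{1\wedge\frac{\|\nabla K(p)\|^\kappa}{R^\kappa}\right\},\qquad b(\delta)=\nu(N_\delta),
\]
where
\[
N_\delta=\{p\in\Omega:K(p+u)>K(p)+1\text{ for some }\|u\|\le\delta\}.
\]
The second quantity is needed because the Metropolis step never examines $K$ at the momenta $q_j$ that move the position.

Let $\varphi_R(x)=1\wedge(\|x\|/R-1)_+$, which rises from zero at radius $R$ to one at radius $2R$.

\begin{proposition}\label{prop:flux}
For every kinetic energy, $\kappa\in\{1,2\}$ and $R\ge1$,
\[
E_\pi|\varphi_R(X^1)-\varphi_R(X^0)|^\kappa\le CR^{-r}\left\{h_\kappa(R)+E_\Psi\, b(2G\e L/R)\right\}.
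\]
\end{proposition}

\citet{mangoubi2018} use Liouville's theorem to study the conductance of the exact Hamiltonian flow. Proposition \ref{prop:flux} also rests on volume preservation, but it assumes nothing about the accuracy of the integrator.

\section{Lower bounds}

\subsection{The diffusive rate}

\begin{proposition}\label{prop:lower}
(i) If $K$ is finite and $\nabla K$ is bounded, then $\Delta_n\ge cn^{-r/2}$. In particular this holds whenever $\nu$ is heavy-tailed.

(ii) If $\nu$ is unimodal and $E_\nu\|\nabla K(p)\|^\alpha<\infty$ for some $\alpha\in[1,2]$, then $\Delta_n\ge cn^{-r/\alpha}$. If $\alpha<2$, then moreover $n^{r/\alpha}\Delta_n\to\infty$.

(iii) If $K(p)=k(\|p\|)$ or $K(p)=\sum_ik(p_i)$, with $k$ finite, even and convex, then
\[
\limsup_{n\to\infty}n^{r/2}(\log n)^{2r}\Delta_n>0 .
\]
\end{proposition}

Parts (i) and (ii) give the bound $cn^{-r/2}$ for Gaussian and $t$ momenta, for the relativistic energy of \citet{lu2017}, and for the relativistic power and differentiable exponential power families considered by \citet{lfr2019}. By (ii), a unimodal $\nu$ can do better only if its Fisher information $E_\nu\|\nabla K(p)\|^2$ is infinite. The order $n^{-r/2}$ is attained.

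\begin{proposition}\label{prop:diffusive}
Suppose that $K$ is finite and $C^2$ near the origin, with $\nabla^2K(0)$ nonsingular. There is a $T_0>0$, depending only on $K$ and $G$, such that $\Delta_n\le Cn^{-r/2}$ whenever $\pr(L\e\le T_0)>0$.
\end{proposition}

For short trajectories, then, Gaussian, relativistic and Cauchy momenta all give errors of the same order.

\subsection{The ballistic barrier}

The increments of a random walk Metropolis algorithm can be given any tails we please. The implicit noise of a unimodal distribution cannot.

\begin{proposition}\label{prop:barrier}
If $\nu$ is unimodal, then $E_\nu\|\nabla K(p)\|<\infty$ and $n^r\Delta_n\to\infty$.

Suppose that the algorithm is changed so that the momentum is retained, is negated on rejection, and is updated between trajectories by any $\nu$-invariant Markov kernel. If $\nu$ is unimodal and the chain starts from $\mu\otimes\nu$, then the law of $X^n$ is still at total variation distance at least $cn^{-r}$ from $\pi$.
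\end{proposition}

The second statement covers the partial refreshment of \citet{horowitz1991}. Combining persistent momentum with heavy-tailed implicit noise therefore cannot raise the exponent above $r$ for unimodal $\nu$.

\begin{remark}
For convex $K$ the law of the implicit noise is the moment measure of $K$, and its integrability is known \citep{cordero2015}. We derive it in the unimodal case from the equipartition bound $E_\nu\{p^T\nabla K(p)\}\le d$.
\end{remark}

\section{Approaching the barrier}

\subsection{Compactly supported momenta}

For $0<a<1$ consider the convex kinetic energy
\begin{equation}\label{eq:beta}
K(p)=-a\log(1-\|p\|^2)\quad(\|p\|<1),\qquad K(p)=\infty\quad(\|p\|\ge1).
\end{equation}
To sample $p$, take a uniform direction and $\|p\|^2\sim\mathrm{Beta}(d/2,a+1)$. Momenta near the unit sphere have large velocities, and the implicit noise has tail index $1+a$.

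\begin{proposition}\label{prop:beta}
Let $K$ be given by \eqref{eq:beta}. There is a $T_0>0$, depending only on $a$ and $G$, such that if $\pr(L\e\le T_0)>0$ then
\[
cn^{-r/(1+a)}\le\Delta_n\le Cn^{-r/(1+a)} .
\]
If $L=1$ and $\e\le T_0$, the same bounds hold for $\|P^n(x,\cdot)-\pi\|_{TV}$ for every $x$, with constants depending on $x$.
\end{proposition}

Letting $a\downarrow0$ shows that the exponent in Proposition \ref{prop:barrier} is optimal.

\subsection{Finite kinetic energies}

The exponent remains optimal within the original class of \citet{lfr2019}.

\begin{proposition}\label{prop:stairs}
For each $\alpha\in(1,2)$ there is a finite, radial $K\in C^\infty(\R^d)$, with $\nu$ unimodal, such that $\Delta_n\le Cn^{-r/\alpha}$ for every target satisfying \eqref{eq:target}, every $\e>0$ and every $\Psi$ with $\pr(L=1)>0$.
\end{proposition}

This $K$ is a smooth staircase that differs from a multiple of $\|p\|$ by a bounded amount. So does a radial relativistic energy, to which Proposition \ref{prop:lower}(i) applies. Two momentum densities that agree up to constant factors can thus have different exponents.

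\subsection{Ergodic averages}

The same thresholds govern the asymptotic variance $v(f)=\lim_nn^{-1}\var_\pi\{\sum_{i=1}^nf(X^i)\}$. Let $f_\gamma(x)=\|x\|^\gamma$ for $\gamma>0$, and let $f_0$ be the indicator of $\{\|x\|>1\}$.

\begin{proposition}\label{prop:variance}
Let $0\le\gamma<r/2$.

(i) If $r\le2\gamma+1$, then $v(f_\gamma)=\infty$ for every unimodal $\nu$.

(ii) If $r<2\gamma+2$, then $v(f_\gamma)=\infty$ whenever $K$ is finite with bounded gradient, or $\nu$ is unimodal with finite Fisher information.

(iii) If $r>2\gamma+1+a$, then $v(f_\gamma)<\infty$ under the conditions of Proposition \ref{prop:beta}.
\end{proposition}

\begin{example}
Consider estimating $\pi(\|x\|>1)$ for a $t$ target. With $3/2$ degrees of freedom, the asymptotic variance is infinite for Gaussian, relativistic and all heavy-tailed momenta. It is finite for \eqref{eq:beta} with $a<1/2$ and short trajectories. For a Cauchy target it is infinite for every unimodal momentum distribution.
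\end{example}

\section{Multi-modal momentum distributions}

Without a restriction on the shape of $\nu$, Proposition 1(i) of \citet{lfr2019} is best possible, even for a fixed target with polynomial tails.

\begin{proposition}\label{prop:any}
Let $\pi(x)\propto(1+\|x\|^2)^{-(d+r)/2}$ with $r>d$. Fix $\e>0$ and $\Psi$ with $\pr(L=1)>0$. For every positive sequence $(\omega_n)$ with $\omega_n^{1/n}\to1$ there is a finite kinetic energy $K\in C^\infty(\R^d)$ such that
\[
\|P^n(x,\cdot)-\pi\|_{TV}\le C\jb{x}\,\omega_n\qquad(x\in\R^d,\ n\ge1).
\]
\end{proposition}

One may take $\omega_n=\exp\{-n/\log\log(n+3)\}$, for instance.

The construction starts from an idea that \citet{lfr2019} consider and set aside, namely to make $\nabla K$ singular at the origin so that it amplifies a weak force. Put $s=(d+r)/2$ and, formally, $K(p)=s\log\|p\|$. One leapfrog step then maps $(x,0)$ exactly to $(-x/\|x\|^2,0)$, whatever the step-size. This is the antipodal map in stereographic coordinates, and it sends the tails to the centre. \citet{yang2024} use those coordinates to obtain uniformly ergodic samplers for $t$ targets with $r\ge d$.

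The objection of \citet{lfr2019} is that the fresh momentum swamps the force. We smooth the singularity at a scale $\delta$, which produces a spike in $\nu$ of width $\delta$. A momentum drawn from the spike is small enough for the jump to succeed whenever $1\le\|x\|\le c\delta^{-1/2}$. Translated spikes act in the same way, so $\nu$ can contain families of spikes that serve larger and larger balls.

\section{Discussion}

For unimodal momenta, the choice of kinetic energy can nearly double the polynomial exponent and can do no more. The gain requires implicit noise of infinite variance, and \eqref{eq:beta} is a simple way to obtain it. The construction in Proposition \ref{prop:any} is tailored to its target and is not proposed for practical use.

The results concern a fixed dimension, and we have not optimized constants. They do not cover position-dependent kinetic energies or integration times, random step-sizes, or kinetic energies with cusps. We do not know whether Proposition \ref{prop:any} holds for $r\le d$. Proposition \ref{prop:lower}(iii) also leaves open the best exponent for general finite convex kinetic energies when $d\ge2$.

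\appendix

\section{Proofs of propositions}

The lemmas used here are proved in Appendix \ref{app:tech}, and they do not rely on the propositions.

\begin{proof}[Proof of Proposition \ref{prop:flux}]
Condition on $L$ and put $\delta=2G\e L/R$. The difference vanishes unless one of $X^0,X^1$ has norm above $R$. By reversibility, the expectation is at most
\begin{equation}\label{eq:outer}
2E\left\{(1\wedge\|x_L-x_0\|/R)^\kappa;\ \|x_0\|>R\right\},\qquad(x_0,p_0)\sim\pi\otimes\nu .
\end{equation}
The event $p_0\in N_\delta$ contributes at most $CR^{-r}b(\delta)$.

Let $\tau$ be the first $j\le L$ with $\|x_j-x_0\|>R/2$, or $\tau=L$ if there is none. Then $1\wedge\|x_L-x_0\|/R\le1\wedge2\|x_\tau-x_0\|/R$, and so
\[
(1\wedge\|x_L-x_0\|/R)^\kappa\le CL^{\kappa-1}\sum_{j<\tau}(1\wedge\|\nabla K(q_j)\|/R)^\kappa ,
\]
with $C$ independent of $L$. Suppose that $\|x_0\|>R$, $p_0\in\Omega\setminus N_\delta$ and $j<\tau$. The points $x_0,\dots,x_j$ have norms between $R/2$ and $3\|x_0\|/2$. By \eqref{eq:target}, $\pi(x_0)\le C\pi(x_j)$ and $\|q_j-p_0\|\le\delta$. The latter gives $\nu(p_0)\le e\,\nu(q_j)$. Since $(x_0,p_0)\mapsto(x_j,q_j)$ preserves Lebesgue measure, the expectation of the $j$th summand on this event is at most
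\[
C\int_{\|x\|\ge R/2}\pi(x)\,dx\int(1\wedge\|\nabla K(q)\|/R)^\kappa\nu(q)\,dq\le CR^{-r}h_\kappa(R).
\]
Thus \eqref{eq:outer} is at most $CR^{-r}\{L^\kappa h_\kappa(R)+b(\delta)\}$. Now average over $L$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lower}]
(i) Let $\|\nabla K\|\le A$. Then $h_2(R)\le A^2/R^2$. The set $N_\delta$ is empty when $A\delta\le1$, so $b(\delta)\le A^2\delta^2$ for all $\delta$. Proposition \ref{prop:flux} gives $\Dir(\varphi_R)=O(R^{-r-2})$, and Lemma \ref{lem:tv} applies.

(ii) We have $R^\alpha(1\wedge t^2/R^2)\le t^\alpha$ for $t\ge0$, and if $\alpha<2$ the left side tends to zero as $R\to\infty$. Hence $h_2(R)=O(R^{-\alpha})$, and $h_2(R)=o(R^{-\alpha})$ if $\alpha<2$. Lemma \ref{lem:b} and dominated convergence give $E_\Psi b(2G\e L/R)=o(R^{-\alpha})$. So $\Dir(\varphi_R)=O(R^{-r-\alpha})$, with $o$ in place of $O$ if $\alpha<2$. Apply Lemma \ref{lem:tv}.

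(iii) Convexity and integrability imply that $k$ grows at least linearly. There are arbitrarily large $t$ with $0<k'(t)\le k(t)^2$, since otherwise the positive function $1/k$ would eventually have derivative below $-1$. For such a $t$, put $\lambda=k(t)$ and $R=e^{\lambda/4}$. On $\{K\le\lambda\}$ we have $\|\nabla K\|\le d^{1/2}\lambda^2$. Also
\[
\nu(K>\lambda-1)\le Ce^{-\lambda/2}\int e^{-K/2}\le CR^{-2}.
\]
If $K(p)\le\lambda-1$ and $d^{1/2}\lambda^2\delta<1$, then $K$ cannot rise by one along a segment of length $\delta$ from $p$, so $p\notin N_\delta$. Hence $b(\delta)\le CR^{-2}+d\lambda^4\delta^2$ for all $\delta$, and $h_2(R)\le C\lambda^4R^{-2}$. It follows that $\Dir(\varphi_R)\le CR^{-r-2}(\log R)^4$ along an unbounded sequence of radii. Taking $n=\lfloor c'R^2/(\log R)^4\rfloor$ with $c'$ small in \eqref{eq:tv} gives $\Delta_n\ge cR^{-r}\ge cn^{-r/2}(\log n)^{-2r}$.
\end{proof}

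\begin{proof}[Proof of Proposition \ref{prop:barrier}]
For integrability it suffices to treat convex sublevel sets, since a sum can be handled one coordinate at a time. Evenness gives $K(0)\le K(p)$ for all $p$, so $\Omega$ contains a closed ball of some radius $\rho>0$ about the origin. Let $M$ be the maximum of $K$ on this ball.

If $p\in\Omega$ and $K(z)\le K(p)$, then $K\le K(p)$ on the segment from $p$ to $z$, and so $(z-p)^T\nabla K(p)\le0$. Taking $z=0$ gives $p^T\nabla K(p)\ge0$. Maximizing over $\|z\|\le\rho$ gives
\[
\rho\|\nabla K(p)\|\le p^T\nabla K(p)\qquad\text{when }K(p)\ge M.
\]
The set $\{K\le M\}$ is closed and convex, contains a ball and has finite volume. It is therefore a compact subset of $\Omega$, and $\nabla K$ is bounded on it.

For a unit vector $\xi$ let $\psi(t)=\nu(t\xi)\,\xi^T\nabla K(t\xi)\ge0$. Then $\int_u^\infty\psi(t)\,dt\le\nu(u\xi)$, so Tonelli's theorem gives
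\[
\int_0^\infty t^d\psi(t)\,dt\le d\int_0^\infty u^{d-1}\nu(u\xi)\,du .
\]
Integrating over $\xi$ yields $E_\nu\{p^T\nabla K(p)\}\le d$. Hence $E_\nu\|\nabla K(p)\|<\infty$, and Proposition \ref{prop:lower}(ii) applies with $\alpha=1$.

The chain with retained momentum preserves $\pi\otimes\nu$. At stationarity, two consecutive positions have the same joint law as under $P$. The triangle inequality, Proposition \ref{prop:flux} with $\kappa=1$ and Lemma \ref{lem:b} give, for the stationary chain,
\[
\pr(\|X^0\|\le R,\ \|X^n\|\ge2R)\le nE|\varphi_R(X^1)-\varphi_R(X^0)|\le CnR^{-r-1}.
\]
As in the proof of Lemma \ref{lem:tv}, the distance from $\pi$ is then at least $cR^{-r}-CnR^{-r-1}$ for large $R$. Take $R$ to be a large multiple of $n$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:diffusive}]
Combine Lemma \ref{lem:minor}(i) with Lemma \ref{lem:rate}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:beta}]
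The upper bound follows from Lemmas \ref{lem:minor}(ii) and \ref{lem:rate}.

For the lower bound we use the function $\sigma(p)=(1-\|p\|^2)^{-1}$ and the facts \eqref{eq:derivs}--\eqref{eq:dikin}. Polar coordinates give $\nu(\sigma>t)\le Ct^{-1-a}$ for $t>0$. Since $\|\nabla K\|\le2a\sigma$ and $1+a<2$, we obtain $h_2(R)\le CR^{-1-a}$. If $\delta\le1/\{8\sigma(p)\}$, then by \eqref{eq:dikin} a displacement of size $\delta$ raises $K$ by at most $a\log2<1$. Hence $b(\delta)\le\nu\{\sigma>1/(8\delta)\}\le C\delta^{1+a}$. Proposition \ref{prop:flux} gives $\Dir(\varphi_R)=O(R^{-r-1-a})$, and Lemma \ref{lem:tv} applies.

Now let $L=1$ and fix $x$. If $q_0\notin\Omega$ the position does not change. Otherwise $y=x+\e\nabla K(q_0)$ determines $q_0$, and the density of an accepted move to $y$ is at most
\[
\frac{\pi(y)\nu(p_1)}{\pi(x)\,\e^d\det\nabla^2K(q_0)}\le C\frac{\pi(y)}{\pi(x)}\jb{y-x}^{-d-1}.
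\]
So $P(x,\cdot)=\lambda\delta_x+(1-\lambda)\mu_x$ with $\mu_x$ localized, and $\lambda<1$ by Lemma \ref{lem:minor}. Consequently
\[
P^n(x,\cdot)=\lambda^n\delta_x+(1-\lambda)\sum_{i=0}^{n-1}\lambda^i\mu_xP^{n-1-i}.
\]
Summing the upper bounds for $\mu_x$ gives the upper bound from $x$. For $R>\|x\|$, every probability measure in this mixture satisfies the tail bound \eqref{eq:tail} with $\mu=\mu_x$. The lower bound follows as in Lemma \ref{lem:tv}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:stairs}]
Choose a smooth $\psi\ge0$ with compact support in $(0,1)$ and integral $A=(\alpha-1)\log2$. Let $K(p)=k(\|p\|)$, where $k(0)=0$ and
\[
k'(t)=\sum_{j\ge1}2^j\psi\{2^j(t-j)\}.
\]
Then $K$ is smooth, its sublevel sets are balls, and $K(p)-A\|p\|$ is bounded.

Under $\nu$, consider the shell $\|p\|=j+2^{-j}u$ with $0<u<1$. The measure induced on $u$ dominates $c2^{-\alpha j}du$, and $\|\nabla K(p)\|=2^j\psi(u)$. As $\psi$ is Lipschitz, the law of $\|\nabla K(p)\|$ dominates $c2^{-(\alpha+1)j}dt$ on $[0,2^j\max\psi]$. Using the least admissible $j$ for each $t$, it dominates $c(1+t)^{-1-\alpha}dt$ on $(0,\infty)$. By rotational symmetry, the law of $\nabla K(p)$ dominates $c\jb{v}^{-d-\alpha}dv$.

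Take $L=1$. The momenta $p_0,q_0,p_1$ lie within $G\e$ of each other, so their $\nu$-densities agree up to constant factors. The law of $q_0$ therefore dominates $c\nu$, and every proposal with $\|x_1-x_0\|\le\jb{x_0}/2$ is accepted with probability at least $c$. Thus \eqref{eq:minor} holds, and Lemma \ref{lem:rate} applies.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:variance}]
Put $\bar f=f_\gamma-\pi(f_\gamma)\in L^2(\pi)$. For a reversible chain, $v(f_\gamma)<\infty$ if and only if there is a $C$ such that $(\bar f,g)^2\le C\Dir(g)$ for all $g\in L^2(\pi)$ \citep{kipnis1986}. Both conditions say that $(1-t)^{-1}$ is integrable under the spectral measure of $\bar f$.

For large $R$ we have $(\bar f,\varphi_R)^2\ge cR^{2\gamma-2r}$. The proofs of Propositions \ref{prop:lower} and \ref{prop:barrier} give $\Dir(\varphi_R)=o(R^{-r-1})$ in case (i) and $\Dir(\varphi_R)=O(R^{-r-2})$ in case (ii). In both cases the criterion fails. In case (iii), Lemmas \ref{lem:poincare} and \ref{lem:minor}(ii) give, for a constant $m$ depending on $g$,
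\[
(\bar f,g)^2=(\bar f,g-m)^2\le C\Dir(g)\int\bar f^2\jb{x}^{1+a}d\pi ,
\]
and the integral is finite.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:any}]
Put $s=(d+r)/2>d$, so that we may take $U(x)=s\log(1+\|x\|^2)$. Radii $R_m\ge1$ will be chosen at the end. Until then, no constant depends on them or on $m$.

\emph{The kinetic energy.} Let $\rho=1+\e s$, $\rho_0=4/\e+\e s$ and $\delta_m=1\wedge\{\e s/(24R_m^2)\}$. Take a smooth even $\chi:\R^d\to[0,1]$ equal to one on $\{\|u\|\le\rho\}$ and zero on $\{\|u\|\ge2\rho\}$. For a unit vector $\xi$, consider the pairs of centres $z=\pm(\rho_0+5\rho i)\xi$, $i\ge1$. Give the first $\lceil\delta_1^{-d}\rceil$ pairs the label $m(z)=1$, the next $\lceil\delta_2^{-d}\rceil$ pairs the label $m(z)=2$, and so on. Define
\[
e^{-K(p)}=\Big\{1-\sum_z\chi(p-z)\Big\}e^{-\|p\|^2/2}+\sum_z\chi(p-z)\,2^{-m(z)}\Big(1+\frac{\|p-z\|^2}{\delta_{m(z)}^2}\Big)^{-s/2}.
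\]
The cut-offs have disjoint supports. So $K$ is smooth, even, finite and nonnegative, and it equals $\|p\|^2/2$ on $\{\|p\|\le\rho_0\}$.

Fix $\theta\in(0,1)$ with $(1-\theta)s>d$ and $2\theta s\le1$. Then
\[
c\le\int e^{-K}\le\int e^{-(1-\theta)K}\le C+C\sum_m\lceil\delta_m^{-d}\rceil\delta_m^d\,2^{-(1-\theta)m}\le C .
\]
Thus $K$ is a kinetic energy and $E_\nu e^{\theta K(p)}\le C$. Moreover, with probability at least $c2^{-m}$ the momentum $p_0$ lies within $\delta_m$ of a centre labelled $m$.

\emph{Jumps to the centre.} Let $L=1$, $1\le\|x\|\le R_m$, $\delta=\delta_m$ and $p_0=z+u_0$, where $m(z)=m$ and $\|u_0\|\le\delta$. Write
\[
g(x)=\frac\e2\nabla U(x)=\frac{\e sx}{1+\|x\|^2},\qquad x^*=-\frac{x}{\|x\|^2}.
\]
The map $g$ is $\e s$-Lipschitz with $\|g\|\le\e s/2$, and direct calculation gives
\begin{equation}\label{eq:antipode}
g(x^*)=-g(x),\qquad x^*=x-\e s\frac{g(x)}{\|g(x)\|^2}.
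\end{equation}
The momenta $p_0,q_0,p_1$ all lie within $\rho$ of $z$. With $u=u_0-g(x)$, the proposal is therefore $x_1=x+\e su/(\delta^2+\|u\|^2)$. Since $\|g(x)\|\ge\e s/(2\|x\|)\ge2\delta$, we have $\|u\|\ge\|g(x)\|/2\ge\delta$. Hence
\[
\left\|\frac{u}{\delta^2+\|u\|^2}-\frac u{\|u\|^2}\right\|\le\frac{\delta^2}{\|u\|^3}\le\frac{4\delta}{\|g(x)\|^2},\qquad
\left\|\frac u{\|u\|^2}+\frac{g(x)}{\|g(x)\|^2}\right\|=\frac{\|u_0\|}{\|u\|\,\|g(x)\|}\le\frac{2\delta}{\|g(x)\|^2}.
\]
By \eqref{eq:antipode}, $\|x_1-x^*\|\le24\delta\|x\|^2/(\e s)\le1$, so $\|x_1\|\le2$. Also
\[
\|p_1-z\|=\|u_0+g(x^*)-g(x_1)\|\le25\delta\|x\|^2 .
\]
It follows that
\[
K(p_1)-K(p_0)\le\frac s2\log(1+625\|x\|^4)\le U(x)+s\log25,\qquad U(x_1)\le s\log5 .
\]
The move is thus accepted with probability at least $125^{-s}$. With $B=\{\|y\|\le2\}$, we conclude that $P(x,B)\ge c2^{-m}$.

If $x,y\in B$, the single step with $q_0=(y-x)/\e$ keeps all three momenta in the region where $K$ is quadratic. So $P(x,dy)\ge c\,dy$ on $B\times B$. Together these bounds give a $c_0\in(0,1)$ such that
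\begin{equation}\label{eq:doeblin}
P^2(x,\cdot)\ge c_02^{-m}\,\mathrm{Unif}(B)\qquad(\|x\|\le R_m).
\end{equation}

\emph{Control of excursions.} Let $W=e^{\theta U}$, so that $\|x\|^{2\theta s}\le W(x)\le\jb{x}$. For any $L$, the inequalities $1\wedge t\le t^\theta$ and $K\ge0$ bound the acceptance probability by $e^{\theta K(p_0)}W(x_0)/W(x_L)$. Hence $PW\le AW$ for a constant $A\ge1$. Also $\pi(W)<\infty$, because $r>1$.

Couple the two-step chains started from $x$ and from $\pi$, using \eqref{eq:doeblin} whenever both lie in the ball of radius $R_m$. Markov's inequality bounds the chance that either is outside this ball at one of the first $\lfloor n/2\rfloor$ attempts. For all $m$ and $n$ we obtain
\begin{equation}\label{eq:coupling}
\|P^n(x,\cdot)-\pi\|_{TV}\le(1-c_02^{-m})^{\lfloor n/2\rfloor}+C\jb{x}\,nA^nR_m^{-2\theta s}.
\end{equation}

\emph{Choice of radii.} Since $\omega_n^{1/n}\to1$, there are $n_1<n_2<\cdots$ such that the first term in \eqref{eq:coupling} is at most $\omega_n$ for $n\ge n_m$. These integers do not depend on the radii. Choose $R_m$ so large that $nA^nR_m^{-2\theta s}\le\omega_n$ for all $n\le n_{m+1}$. Using \eqref{eq:coupling} for $n_m\le n<n_{m+1}$ proves the claim for $n\ge n_1$, and increasing $C$ covers smaller $n$.
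\end{proof}

\section{Technical results}\label{app:tech}

The first lemma compares the tail of $\mu P^n$ with that of $\pi$, a standard route to lower bounds \citep{hairer2009}.

\begin{lemma}\label{lem:tv}
Let $\mu\le M\pi$ be localized. For all large $R$ and all $n$,
\begin{equation}\label{eq:tv}
\Delta_n\ge cR^{-r}-2Mn\Dir(\varphi_R).
\end{equation}
If $\Dir(\varphi_R)=O(R^{-r-\alpha})$, then $\Delta_n\ge cn^{-r/\alpha}$. If $\Dir(\varphi_R)=o(R^{-r-\alpha})$, then $n^{r/\alpha}\Delta_n\to\infty$.
\end{lemma}

\begin{proof}
Since $1-t^n\le n(1-t)$ on $[-1,1]$, the spectral theorem gives
\[
\pr_\pi(\|X^0\|\le R,\ \|X^n\|\ge2R)\le2(\varphi_R,(I-P^n)\varphi_R)\le2n\Dir(\varphi_R).
\]
Therefore
\begin{equation}\label{eq:tail}
\mu P^n(\|x\|\ge2R)\le\mu(\|x\|>R)+2Mn\Dir(\varphi_R).
\end{equation}
Now $\mu(\|x\|>R)=o(R^{-r})$ and $\pi(\|x\|\ge2R)\ge cR^{-r}$, which proves \eqref{eq:tv}. Put $R=(An)^{1/\alpha}$. The right side of \eqref{eq:tv} is eventually at least $c(An)^{-r/\alpha}/2$, for large $A$ in the first case and for every $A>0$ in the second.
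\end{proof}

\begin{lemma}\label{lem:b}
If $\nu$ is unimodal and $E_\nu\|\nabla K(p)\|^\alpha<\infty$ for some $\alpha\ge1$, then $b(\delta)\le C\delta^\alpha$ for all $\delta>0$, and $b(\delta)=o(\delta^\alpha)$ as $\delta\to0$.
\end{lemma}

\begin{proof}
First suppose that the sublevel sets are convex. We prove the claim with any $\theta>0$ in place of the threshold $1$ in $N_\delta$.

Let $p\in N_\delta$. The closed convex set $S=\{K\le K(p)+\theta\}$ omits a point $p+u$ with $\|u\|\le\delta$. So there is a unit vector $\xi$ with $\xi^Tz<\xi^Tp+\delta$ for all $z\in S$. Thus $p+w\notin S$ whenever $\xi^Tw\ge\delta$, and such $w$ fill a fixed fraction of the ball $\{\|w\|\le2\delta\}$.

Put $F=\nu^{1/\alpha}$ and $g=\nu\|\nabla K\|^\alpha\in L^1(\R^d)$. For these $w$,
\[
(1-e^{-\theta/\alpha})F(p)\le F(p)-F(p+w)\le2\delta\int_0^1g(p+tw)^{1/\alpha}dt .
\]
If the segment leaves $\Omega$, the second inequality follows by integrating up to its first exit, where $F=0$. Raise to the power $\alpha$, use Jensen's inequality, average over the ball, and integrate over $p\in N_\delta$. This gives
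\[
\nu(N_\delta)\le C\delta^\alpha\sup_{\|w\|\le2\delta}\int_{N_\delta}g(p+w)\,dp .
\]
The supremum is at most $\int g$. It tends to zero with $\delta$, because $N_\delta$ decreases to the empty set and translation is continuous in $L^1$.

If $K$ is a sum over coordinates, a rise of more than $1$ in $K$ requires a rise of more than $1/d$ in some summand. Apply the one-dimensional result with $\theta=1/d$.
\end{proof}

The upper bounds use the following condition, for some $\alpha\in(1,2]$, $c>0$ and $\eta\in(0,1/2]$:
\begin{equation}\label{eq:minor}
P(x,dy)\ge c\jb{y-x}^{-d-\alpha}dy\quad\text{on}\quad
\begin{cases}\|y-x\|\le\eta\jb{x},&\alpha<2,\\ \|y-x\|\le\eta,&\alpha=2.\end{cases}
\end{equation}
The next lemma is a discrete-time analogue of the weighted Poincar\'e inequalities of \citet{bobkov2009}.

\begin{lemma}\label{lem:poincare}
Assume \eqref{eq:minor}. Let $f\in L^2(\pi)$, and let $m$ be its Lebesgue average over $\{\|x\|\le\eta/2\}$. Then
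\[
\int(f-m)^2\jb{x}^{-\alpha}d\pi\le C\Dir(f).
\]
\end{lemma}

\begin{proof}
Put $w(x)=\jb{x}^{-d-r-\alpha}$ and
\[
\Gamma(x)^2=\jb{x}^{-d}\int_{\|z\|\le\eta\jb{x}}\{f(x+z)-f(x)\}^2dz .
\]
We first show that $\int\Gamma^2w\,dx\le C\Dir(f)$. For $\alpha<2$ this follows directly from \eqref{eq:minor}, since $\jb{z}\le2\jb{x}$. For $\alpha=2$, consider a shell $N/2\le\jb{x}<N$ with $N=2^j$, $j\ge1$. Write $z=Nu$, so that $\|u\|\le\eta$, and use
\[
\{f(x+z)-f(x)\}^2\le N\sum_{i=0}^{N-1}\{f(x+iu+u)-f(x+iu)\}^2 .
\]
Each $y=x+iu$ satisfies $N/4\le\jb{y}\le2N$. The contribution of the shell is thus at most
\[
CN^{-d-r}\int_{N/4\le\jb{y}\le2N}\int_{\|u\|\le\eta}\{f(y+u)-f(y)\}^2\,du\,dy .
\]
The enlarged shells have bounded overlap, so the sum over $j$ is at most $C\Dir(f)$.

Let $F(x)$ be the average of $f$ over the ball with centre $x$ and radius $\eta\jb{x}/2$, so that $m=F(0)$. Put $\theta=1-\eta/2$. The balls defining $F(x)$ and $F(\theta x)$ lie in the ball with centre $x$ and radius $\eta\jb{x}$, and have comparable volume. So does the ball defining $F(0)$ when $\|x\|\le\eta/2$. By the Cauchy--Schwarz inequality, each of these averages is within $C\Gamma(x)$ of $f(x)$. In particular $|f(x)-f(\theta x)|\le C\{\Gamma(x)+\Gamma(\theta x)\}$. If $k(x)$ is the least $k\ge0$ with $\|\theta^kx\|\le\eta/2$, then
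\[
|f(x)-m|\le C\sum_{k\ge0}1_{\{k\le k(x)\}}\Gamma(\theta^kx).
\]
For $1\le k\le k(x)$ the point $y=\theta^kx$ has $\|y\|>\theta\eta/2$, so $w(x)\le C\theta^{k(d+r+\alpha)}w(y)$. Also $dx=\theta^{-kd}dy$. The $k$th term therefore has norm at most $C\theta^{k(r+\alpha)/2}\|\Gamma\|$ in $L^2(w\,dx)$. Minkowski's inequality completes the proof.
\end{proof}

We pass to a rate by the weak Poincar\'e method \citep{rockner2001,andrieu2022}.

\begin{lemma}\label{lem:rate}
Under \eqref{eq:minor}, $\Delta_n\le Cn^{-r/\alpha}$.
\end{lemma}

\begin{proof}
Let $0\le f\le1$. Splitting at $\jb{x}=R$ and using Lemma \ref{lem:poincare} gives $\var_\pi(f)\le CR^\alpha\Dir(f)+CR^{-r}$ for all $R>0$. Choosing $R$ to make the last term $\var_\pi(f)/2$ yields
\begin{equation}\label{eq:nash}
\Dir(f)\ge c\var_\pi(f)^{1+\alpha/r}.
\end{equation}

Partition $\R^d$ into cubes $Q$ of diameter $\eta$. On each of them $\pi$ is within a fixed factor of a constant $\pi_Q$. For any $g\in L^2(\pi)$, \eqref{eq:minor} gives
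\[
(g,(I+P)g)\ge c\sum_Q\pi_Q\int_Q\int_Q\{g(x)+g(y)\}^2dx\,dy\ge c(g,g),
\]
since the cross term $2(\int_Qg)^2$ is nonnegative. Hence $I-P^2\ge c(I-P)$.

With $v_n=\var_\pi(P^nf)$, this and \eqref{eq:nash} give $v_n-v_{n+1}\ge cv_n^{1+\alpha/r}$. By convexity, $v_{n+1}^{-\alpha/r}-v_n^{-\alpha/r}\ge c$ while the terms are positive. So $v_n\le Cn^{-r/\alpha}$, uniformly in $f$. Finally, $d\mu/d\pi$ is bounded, so for every Borel set $A$,
\[
|\mu P^{2n}(A)-\pi(A)|=|\cov_\pi\{P^n(d\mu/d\pi),P^n1_A\}|\le Cn^{-r/\alpha}.
\]
Odd times follow because $\Delta_n$ is nonincreasing.
\end{proof}

We now record some facts about the kinetic energy \eqref{eq:beta}. With $\sigma=\sigma(q)=(1-\|q\|^2)^{-1}$,
\begin{equation}\label{eq:derivs}
\nabla K=2a\sigma q,\qquad\nabla^2K=2a\sigma I+4a\sigma^2qq^T,\qquad\det\nabla^2K=(2a\sigma)^d(2\sigma-1).
\end{equation}
So $\nabla K$ is a diffeomorphism from the open unit ball onto $\R^d$, and $\jb{\nabla K(q)}$ is within constant factors of $\sigma(q)$. Expanding $\|q'\|^2$ shows that
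\begin{equation}\label{eq:dikin}
\|q'-q\|\le\frac1{8\sigma(q)}\quad\Longrightarrow\quad\|q'\|<1,\qquad\tfrac12\sigma(q)\le\sigma(q')\le2\sigma(q).
\end{equation}
Estimates of this kind are familiar from the theory of self-concordant barriers \citep{nesterov1994}.

\begin{lemma}\label{lem:minor}
In each case below there is a $T_0>0$ such that \eqref{eq:minor} holds whenever $\pr(L\e\le T_0)>0$:

(i) $K$ is as in Proposition \ref{prop:diffusive}, $\alpha=2$, and $T_0$ depends only on $K$ and $G$;

(ii) $K$ is given by \eqref{eq:beta}, $\alpha=1+a$, and $T_0$ depends only on $a$ and $G$.
\end{lemma}

\begin{proof}
Fix a value of $L$ with positive probability and $T=L\e\le T_0$, and fix $x_0=x$. We parametrize trajectories by the first velocity $v=\nabla K(q_0)$, and study
\[
\Phi(v)=\frac{x_L-x}{T}=\frac1L\sum_{j=0}^{L-1}\nabla K(q_j).
\]
If $\Phi$ is $C$-Lipschitz on a closed ball $B$, then the image under $\Phi$ of Lebesgue measure on $B$ dominates $C^{-d}$ times Lebesgue measure on $\Phi(B)$. We use this in both cases. No constant below depends on $x$.

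(i) Since $\nabla K(0)=0$, the inverse function theorem gives a $\rho>0$ and a $C^1$ local inverse $v\mapsto q_0$ on $B=\{\|v\|\le2\rho\}$. We may arrange that its image lies in the interior of a closed ball $B'$ near which $K$ is $C^2$. All momenta on the trajectory are within $GT$ of $q_0$. For small $T_0$ they lie in $B'$, and $\|\Phi(v)-v\|\le\rho$.

If $\|w\|\le\rho$, the map $v\mapsto w+v-\Phi(v)$ sends $B$ into itself, so $w\in\Phi(B)$ by Brouwer's theorem. The Hessians of $U$ and $K$ are bounded along these trajectories, so $\Phi$ is $C$-Lipschitz. The density of $v$ on this branch and the acceptance probability are both bounded below on $B$. Hence $P(x,dy)\ge c\,dy$ on $\|y-x\|\le\rho T$.

(ii) Let $v\in B=\{\|v\|\le3\jb{x}\}$ and $\sigma_0=\sigma(q_0)$. Then $\sigma_0\le C\jb{v}\le4C\jb{x}$. We claim that $\|x_j-x\|\le\jb{x}/2$ for all $j\le L$ if $T_0$ is small. Suppose that this holds up to an index $j<L$. For $i\le j$,
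\[
\|q_i-q_0\|\le\frac{2GT}{\jb{x}}\le\frac{CT}{\sigma_0}\le\frac1{8\sigma_0}.
\]
By \eqref{eq:derivs} and \eqref{eq:dikin}, $\|\nabla^2K\|\le C\sigma_0^2$ on the segment from $q_0$ to $q_i$. Hence
\begin{equation}\label{eq:velocity}
\|\nabla K(q_i)-v\|\le CT\sigma_0\le\jb{v}/2 .
\end{equation}
So $\|x_{j+1}-x\|\le3T\jb{v}/2\le6T\jb{x}\le\jb{x}/2$, which proves the claim. The constants used to choose $T_0$ depend only on $a$ and $G$.

The momenta $p_0$ and $p_L$ are also within $2GT/\jb{x}$ of $q_0$. By \eqref{eq:dikin}, $\nu(p_0)$ and $\nu(p_L)$ are within constant factors of $\sigma_0^{-a}$. Since $\pi(x_L)\ge c\pi(x)$, the acceptance probability is bounded below on $B$. The density of $v$ on $B$ is
\begin{equation}\label{eq:vdensity}
\frac{\nu(p_0)}{\det\nabla^2K(q_0)}\ge c\jb{v}^{-d-1-a}\ge c\jb{\Phi(v)}^{-d-1-a},
\end{equation}
where the last step uses $\|\Phi(v)-v\|\le\jb{v}/2$, from \eqref{eq:velocity}. If $\|w\|\le\jb{x}$, the same inequality shows that $v\mapsto w+v-\Phi(v)$ sends the ball $\{\|v\|\le2\|w\|+1\}\subset B$ into itself. So $w\in\Phi(B)$ by Brouwer's theorem.

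It remains to bound the derivative of $\Phi$. Put $A_j=\nabla^2K(q_j)$. From \eqref{eq:derivs}, $\|A_0^{-1}\|\le1/(2a\sigma_0)$ and $A_0q_0=2a\sigma_0(2\sigma_0-1)q_0$. Therefore
\[
\|A_0^{-1}q_j\|\le\|A_0^{-1}q_0\|+\|A_0^{-1}\|\,\|q_j-q_0\|\le C\sigma_0^{-2},
\]
and \eqref{eq:derivs} gives $\|A_jA_0^{-1}\|\le C$. The matrices $J_j=\partial x_j/\partial v$ satisfy $J_0=0$ and
\[
J_{j+1}=J_j+\e A_jA_0^{-1}-\e^2\sum_{i=1}^jA_j\nabla^2U(x_i)J_i .
\]
By \eqref{eq:target}, $\|A_j\|\,\|\nabla^2U(x_i)\|\le C\sigma_0^2\jb{x}^{-2}\le C$. Induction gives $\|J_L\|\le C$, so $\Phi$ is $C$-Lipschitz on $B$. Together with \eqref{eq:vdensity}, this shows that $P(x,dy)\ge c\jb{y-x}^{-d-1-a}dy$ on $\|y-x\|\le T\jb{x}$.
\end{proof}

\end{document}
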